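# “Hardly Anyone at All!” – Using Shared Entanglement to Estimate the Fraction of Affected Nodes with Error O(1/N) from N Feedback Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**—A gateway wants to estimate how many of its $n$ nodes are affected by an event, but it can accept only $N\ll n$ feedback messages. The NATO! scheme of Cohen and Landau does this with random timers. Its bias can be cancelled, but its random error decays only as $1/\sqrt N$. We ask whether timers that are correlated in advance can do better. Classical correlations cannot improve this order, and neither can entanglement if only affected nodes may report. However, suppose that the gateway and the nodes share a noiseless entangled state and that unaffected nodes may report too. Then one round of at most $N$ short, reliably delivered classical messages gives the affected fraction with root-mean-square error at most $(\pi/2+o(1))/N$. For $1\ll N\ll n$ we prove that the constant $\pi/2$ is optimal in the worst case, even among interactive schemes with unlimited broadcasts and message lengths. The proof uses only causality and no-signalling. A two-round version has the optimal order of error whenever the number of affected nodes lies between a constant multiple of $N$ and $n/2$.

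**Index Terms**—feedback implosion, group size estimation, entanglement, no-signalling

## I. INTRODUCTION

Consider a network in which $n$ nodes are managed by one gateway, and an event that affects an unknown number $r$ of them. The gateway needs an estimate of $r$, but it would be overwhelmed if every affected node sent a report (RPRT). In the NATO! scheme [1], the gateway broadcasts START, each affected node draws a random timer, and the gateway broadcasts STOP after $N$ RPRTs. It then estimates $r$ from their transmission times.

Cohen and Landau show that the relative error of their estimate is about $1/(N-1)$, and they cancel it by rescaling. The quantity they analyze is the bias. The relative root-mean-square (RMS) error of a single run remains about $1/\sqrt N$. They also prove that the distribution from which the independent timers are drawn is immaterial. This leaves the *joint* distribution of the timers, and it suggests the following question. If the nodes may coordinate in any way before the event, can $N$ RPRTs really give an error of order $1/N$?

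We show that they can, provided that the nodes share entanglement and that unaffected nodes are also allowed to report. Each node measures a few qubits, and the outcome tells it whether to set a timer at all. Almost all nodes stay silent. Nevertheless, every node shifts a phase held by the gateway, and the few RPRTs supply the corrections needed to read this phase. With noiseless entanglement and reliable RPRTs, we prove the following.

- One round gives RMS error at most $(\pi/2+o(1))\,n/N$ for every $r$ (Theorem 1).
- For $N\le r\le n/2$, two rounds give RMS error at most
$$(1+o(1))\min\left\{\frac r{\sqrt N},\ \frac{\pi\sqrt{r(n-r)}}N\right\}$$
(Theorem 2).
- For $2^{14}N\le r\le n/2$, no scheme improves on this by more than a constant factor throughout $[r/2,r]$. If the scheme is classical, or if its unaffected nodes never transmit, it cannot improve on the order $r/\sqrt N$ (Theorem 3).
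- If $1\ll N\ll n$ and $r/n$ tends to a constant in $(0,1)$, no scheme improves on the constant $\pi$ throughout a neighborhood of $r$ (Theorem 4). In particular, the minimax error is $(\pi/2+o(1))\,n/N$.

For example, by the leading terms of these bounds, a relative error of 1% at $r=n/2$ takes about 314 RPRTs, whereas NATO! takes about 10,000.

Section II describes the setting and earlier work. Section III gives the algorithms and their error. Section IV proves the lower bounds. Section V shows that the gain does not survive a fixed rate of unrepaired losses, and Section VI concludes.

## II. APPLICATION SCENARIOS AND RELATED WORK

### A. Application scenarios

Our algorithms need the following.

(R1) The gateway knows $n$. It can broadcast to all nodes, and a STOP takes effect immediately.

(R2) Before the event, the gateway distributes an entangled state, which is stored and measured without noise.

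(R3) Every node, affected or not, hears START and can respond.

(R4) RPRTs are delivered reliably.

Among the scenarios of [1], (R3) fits sensors that are asked whether a reading exceeds a threshold, and multicast receivers that are asked whether their loss rate exceeds one. It does not fit the detection of jamming, where the nodes that are not counted are exactly those that cannot hear the gateway. For that scenario, Theorem 3 shows that NATO! is already optimal up to a constant factor. Requirement (R2) is beyond present networks of this size. Our aim is to find the limit of what $N$ RPRTs can convey.

### B. Related work

Timer-based and polling-based estimators, such as [1]–[3], are classical, so they are subject to the $1/\sqrt N$ bound.

Grover [4] and Buhrman et al. [5] add up distributed inputs in the phase of a shared cat state. In their protocols essentially every party transmits, which is the implosion we must avoid. Weak nonlocal gates can be implemented with little entanglement [6], and with little communication on average over many uses [7]. A related gadget, whose control qubits are mostly zero, simulates fractional queries in [8]. Our algorithm combines these ideas with the sine state of optimal phase estimation [9], [10].

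Quantum counting [11] has error $O(\sqrt{r(n-r)}/N+n/N^2)$ after $N$ coherent queries, and its query complexity is determined in [12]. The result closest to ours is that of Dufoulon, Magniez and Pandurangan [13]. They run quantum counting in a network and obtain additive error $\varepsilon n$ from $O(1/\varepsilon)$ messages. They need no prior entanglement, but they use $\Theta(1/\varepsilon)$ sequential rounds of quantum messages, sent to a superposition of recipients. We use one round of classical messages, and all but $N$ nodes transmit nothing.

Query lower bounds do not apply to our problem, because silence is free and informative. For instance, NATO! decides whether $r>0$ with a single RPRT. The constant $\pi$ is known for the estimation of a phase that is imprinted a bounded number of times [14]. From [14] we take the idea of a band-limited prior, and we finish with an inequality of Bohman [15]. The new step is to derive the band limit from a bound on the number of nodes heard.

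## III. THE ESTIMATION ALGORITHM

Let $x_i=1$ if node $i$ is affected and $x_i=0$ otherwise, so that $r=\sum_i x_i$. For an estimate $\hat r$, let $e(r)$ be the maximum of $(E(\hat r-r)^2)^{1/2}$ over inputs $x$ of weight $r$. In this section $p=r/n$ and $q=1-p$.

We use NATO! as a subroutine. With uniform timers on $[0,1]$, the time $X_m$ of the $m$th RPRT has a $\mathrm{Beta}(m,r-m+1)$ distribution. For $3\le m\le r$, the standard estimate $\tilde r=(m-1)/X_m$ [16] therefore satisfies
$$E\tilde r=r,\qquad \operatorname{Var}\tilde r=\frac{r(r-m+1)}{m-2}.\tag{1}$$
For $m\ll r$ this is essentially the corrected estimate of [1]. If fewer than $m$ RPRTs arrive, the gateway knows $r$ exactly.

Set
$$N_0=\lceil N^{3/4}\rceil,\qquad N_1=N-3N_0,\qquad K=\lceil2\log_2N\rceil,\qquad L=2^K,$$
and assume that $N$ is large enough for $N_1>0$. The gateway holds a register with basis $|k\rangle$, $0\le k<L$. For $0\le j<K$, let $z_j=1$ if bit $j$ of $k$ is 1, and $z_j=-1$ otherwise. Each node holds $K$ qubits. The shared state is
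$$\sum_{k=0}^{L-1}c_k|k\rangle\otimes\bigotimes_{i=1}^n\bigotimes_{j=0}^{K-1}\big(\cos a_j|0\rangle+z_j\sin a_j|1\rangle\big),$$
where $0<a_j<\pi/2$ and
$$c_k=\sqrt{\frac2{L+1}}\,\sin\frac{\pi(k+1)}{L+1},\qquad \tan^2a_j=\alpha_j=\frac{2^jN_1}{2nL}.$$

The START message carries a guess $\rho$ for $p$. We write $\sigma=\sqrt{\rho(1-\rho)}$ and require
$$\sigma\ge N^{-1/2},\qquad n\sigma\ge N/2.\tag{2}$$
Define $\phi=N_1/(n\sigma L)$ and, for $y\in\{0,1\}$,
$$\theta_{j,y}=2^{j-1}\phi\,(y-\rho).$$
By Eq. 2, $|\theta_{j,y}|\le1/2$ and $n\phi\le N^{-1/2}$. Define $b_{j,y}\in(-\pi/2,\pi/2)$ and $\gamma_{j,y}$ by
$$\tan a_j\tan b_{j,y}=\tan\theta_{j,y},\qquad \gamma_{j,y}=\arg\big(\cos a_j\sin b_{j,y}-\mathrm i\sin a_j\cos b_{j,y}\big).$$

**Algorithm 1:** The algorithm of node $i$ on receiving START$(\rho)$.

- For each $j$, apply $\begin{pmatrix}\cos b&\mathrm i\sin b\\ \mathrm i\sin b&\cos b\end{pmatrix}$ with $b=b_{j,x_i}$ to qubit $j$, and measure it in the standard basis.
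- If all $K$ outcomes are 0, stay silent.
- Otherwise, draw a timer in $[0,T]$. When it expires, send an RPRT with $x_i$ and the $K$ outcomes, unless a STOP has arrived.

**Algorithm 2:** The gateway algorithm with guess $\rho$.

- Broadcast START$(\rho)$.
- For each RPRT, with input bit $y$, and each position $j$ in which it reports a 1, multiply $|k\rangle$ by $\exp(\mathrm iz_j(\theta_{j,y}-\gamma_{j,y}))$.
- If $N-N_0$ RPRTs arrive, broadcast STOP and output $\rho n$. We call this an *overflow*.
- Otherwise, at time $T$, embed the register in $\mathbb C^{2L}$ and measure it in the Fourier basis, obtaining an angle $\hat\omega\in\{\pi m/L:0\le m<2L\}$. Output the $\hat r\in[0,n]$ for which $\sin(\phi(\hat r-\rho n))$ is closest to $\sin\hat\omega$.

**Proposition 1:** The $nK$ measurement outcomes are independent. The expected number of ones is at most
$$\frac{N_1}2\Big(1+\frac V{\sigma^2}\Big),\qquad\text{where } V=p(1-\rho)^2+q\rho^2 .$$
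For every pattern of outcomes that causes no overflow, the corrected register is in the state $\sum_kc_ke^{\mathrm ik\omega}|k\rangle$, up to a global phase, where $\omega=\phi(r-\rho n)$.

*Proof:* Consider one qubit of one node, and drop the indices. After the rotation, the amplitudes of outcomes 0 and 1 are
$$\cos a\cos b+\mathrm iz\sin a\sin b=\sqrt{1-s}\;e^{\mathrm iz\theta},$$
$$\mathrm i\cos a\sin b+z\sin a\cos b=\mathrm i\sqrt s\;e^{\mathrm iz\gamma},$$
where $s=\cos^2a\sin^2b+\sin^2a\cos^2b$. The moduli do not depend on $z$. Hence the outcomes are independent, and measuring them changes only the phases in the register.

After the corrections, each qubit has contributed the phase $z\theta$, whatever its outcome. The total phase of $|k\rangle$ is
$$\sum_jz_j\sum_i\theta_{j,x_i}=\omega\sum_jz_j2^{j-1}=k\omega-\frac{L-1}2\,\omega .$$
This proves the last claim.

For the number of ones, put $\beta=\tan^2b$, so that $\alpha\beta=\tan^2\theta$. Then
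$$s=\frac{\alpha+\beta}{(1+\alpha)(1+\beta)}\le\frac{\alpha+\tan^2\theta/\alpha}{1+\tan^2\theta}\le\alpha+\frac{\theta^2}\alpha .$$
Since $\alpha_j=2^{j-1}\sigma\phi$, the right side equals $\alpha_j(1+(x_i-\rho)^2/\sigma^2)$. Sum over $i$ and $j$, using $\sum_j\alpha_j\le N_1/(2n)$. ∎

**Proposition 2:** Conditioned on no overflow, the RMS error of Algorithm 2 is at most $\pi n\sigma/(N_1\cos N^{-1/2})$.

*Proof:* The angle $\hat\omega$ has probability $|\sum_kc_ke^{\mathrm ik(\omega-\hat\omega)}|^2/(2L)$. Summing over the $2L$ angles gives
$$Ee^{\mathrm i(\hat\omega-\omega)}=\sum_kc_kc_{k+1}=\cos\frac\pi{L+1}.$$
The last equality follows from $c_{k-1}+c_{k+1}=2c_k\cos\frac\pi{L+1}$ and $c_{-1}=c_L=0$. Thus $E|e^{\mathrm i\hat\omega}-e^{\mathrm i\omega}|^2\le\pi^2/L^2$.

On $[0,n]$, the function $y\mapsto\sin(\phi(y-\rho n))$ has derivative at least $\phi\cos(n\phi)$. Projecting $\sin\hat\omega$ onto its range does not increase the distance to $\sin\omega$. Therefore
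$$|\hat r-r|\le\frac{|e^{\mathrm i\hat\omega}-e^{\mathrm i\omega}|}{\phi\cos(n\phi)}.$$
Now use $L\phi=N_1/(n\sigma)$ and $n\phi\le N^{-1/2}$. ∎

Suppose that $V\le(1+2N^{-1/4})\sigma^2$. By Proposition 1, the expected number of ones is then at most $N-2N_0$. Bernstein's inequality gives
$$P(\text{overflow})\le e^{-N_0^2/(2N)}\le e^{-\sqrt N/2}.\tag{3}$$

**Theorem 1:** Assume (R1)–(R4), and let $n\ge N$. With $\rho=1/2$, Algorithms 1 and 2 use one round and at most $N$ RPRTs. Uniformly in $n$ and in $0\le r\le n$,
$$e(r)\le\Big(\frac\pi2+O(N^{-1/4})\Big)\frac nN .$$

*Proof:* Eq. 2 holds, and $V=\sigma^2=1/4$ for every $r$. The error on overflow is at most $n/2$. Combine Proposition 2 with Eq. 3. ∎

For a rare event, the gateway does better by first obtaining a rough guess.

**Algorithm 3:** The two-round gateway algorithm, for $n\ge2N$.

- Run NATO! with $N_0$ RPRTs, obtaining $\tilde r$. Let $\rho$ be the point of $[N/n,1/2]$ closest to $\tilde r/n$.
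- If $\rho\ge\pi^2/N$, run Algorithm 2 with guess $\rho$.
- Otherwise, run NATO! afresh with $N-N_0$ RPRTs and output its estimate.

**Theorem 2:** Assume (R1)–(R4). Algorithm 3 uses at most $N$ RPRTs. Uniformly in $n$ and in $N\le r\le n/2$,
$$e(r)\le\big(1+O(N^{-1/4})\big)\min\left\{\frac r{\sqrt N},\ \frac{\pi\sqrt{r(n-r)}}N\right\}.$$

*Proof:* Whenever Algorithm 2 is called, $\sigma^2\ge\rho/2\ge1/N$ and $n\sigma\ge n\rho\ge N$, so Eq. 2 holds. Let $\delta=N^{-1/4}$, and call the first round *good* if $|\tilde r-r|\le\delta r$. The number of timers below a given time is binomial. By Chernoff's bound, the round is therefore bad with probability $e^{-\Omega(\delta^2N_0)}=e^{-\Omega(N^{1/4})}$.

After a good round, $|\rho-p|\le\delta p$. Hence $\sigma^2=(1+O(\delta))pq$ and
$$\frac V{\sigma^2}=(1-\rho)\frac p\rho+\rho\,\frac q{1-\rho}\le1+2\delta .$$
Thus Eq. 3 applies, and the error on overflow is at most $r$. By Proposition 2 and Eq. 1, the two branches have RMS errors at most $1+O(\delta)$ times $\pi n\sqrt{pq}/N$ and $r/\sqrt N$, respectively. The squared ratio of these two quantities is $\pi^2q/(Np)$. The test $\rho\ge\pi^2/N$ therefore selects the smaller one, up to a factor $1+O(\delta)$.

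After any first round, the conditional mean squared error is $O(\tilde r^2+r^2)$. This follows from Eq. 1 in the NATO! branch. In the other branch it follows from Proposition 2, since $n\sigma/N\le n\rho\le\tilde r+r$. The moments of the Beta distribution give $E\tilde r^4=O(r^4)$. By the Cauchy–Schwarz inequality, bad rounds contribute $r^2e^{-\Omega(N^{1/4})}$ to the mean squared error. This is negligible, because the square of the claimed bound is at least $r^2/N^2$. ∎

**Implementation Notes:**

1) An RPRT consists of $O(\log N)$ classical bits and needs no node identifier. It can be acknowledged and retransmitted as in [1].

2) The shared state depends only on $n$ and $N$. It can be distributed on the downlink long before the event, but each run consumes one copy.

3) If most nodes are known to be affected, Algorithm 3 can be run with the roles of affected and unaffected nodes exchanged.

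## IV. PRECISION ANALYSIS AND LOWER BOUNDS

### A. General schemes and muted nodes

In a general scheme, the nodes and the gateway start in any joint state that is independent of $x$. The gateway may send anything to any node at any time. Node $i$ acts locally, using $x_i$, a common clock, and what it has received. It may transmit messages of any length to the gateway, and whether it transmits is a classical event. Simultaneous transmissions are served in order of node index. Nodes do not communicate directly, although the gateway may relay everything it hears.

We call this an *$N$-scheme* if no further node is heard once $N$ distinct nodes have been heard. It is *classical* if all states and messages are classical, with arbitrary shared randomness.

For the analysis we *mute* a set $M$ of nodes. Their transmissions are dropped, unnoticed by the gateway, and they do not count toward $N$. A node *attempts* when it transmits for the first time, provided that fewer than $N$ nodes have been heard. The *history* is the list of nodes that have attempted so far, each marked as heard or muted. Every classical or quantum scheme has the following two properties.

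(P1) *No-signalling.* The distribution of $\hat r$ does not depend on $x_i$ for $i\in M$.

(P2) *Causality.* Given $x$ and the history, the distribution of the next event does not otherwise depend on $M$. The next event is either an attempt by a new node, or the output of a value $\hat r$ with no further attempt.

Property (P1) holds because nothing leaves a muted node. Property (P2) holds because muting has no effect on a node that has not transmitted. Apart from the statement on classical schemes, our lower bounds use only these two properties. We write TV for total variation distance.

**Proposition 3:** Fix $x$ and $M$. Let $D$ be a random set of unmuted nodes, independent of the run, that contains each node with probability at most $\beta$. Muting $D$ as well changes the distribution of $\hat r$ by at most $N\beta$ in TV.

*Proof:* By (P2), the two runs can be coupled so that they agree unless $D$ contains one of the at most $N$ nodes heard in the first. ∎

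**Proposition 4:** A randomized procedure adaptively reads independent bits, each at most once, and it reads at most $m$ bits in expectation. Suppose that the mean $\mu$ of each bit is changed to a value $\mu'$ with $(\mu-\mu')^2\le\chi\,\mu'(1-\mu')$. Then the output distribution changes by at most $\sqrt{m\chi/2}$ in TV.

*Proof:* Each read contributes at most $\chi$ to the relative entropy. Apply the chain rule and Pinsker's inequality. ∎

**Proposition 5:** Consider two random inputs whose weights have means $m_1$ and $m_2=m_1-\Delta<m_1$, and variances at most $\Delta^2/128$. If the resulting distributions of $\hat r$ are within $1/4$ in TV, then $e(r')\ge\Delta/8$ for some $r'$ within $\Delta/4$ of $m_1$ or $m_2$.

*Proof:* Under one of the two inputs, $\hat r$ falls on the wrong side of $(m_1+m_2)/2$ with probability at least $3/8$. By Chebyshev's inequality, the weight is within $\Delta/4$ of its mean with probability at least $7/8$. Both events occur with probability at least $1/4$, and then the error is at least $\Delta/4$. ∎

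### B. The order of the error

**Theorem 3:** Let $2^{14}N\le r\le n/2$. For every $N$-scheme there is an $r'\in[r/2,r]$ with
$$e(r')\ge\frac1{512}\min\left\{\frac r{\sqrt N},\ \frac{\sqrt{rn}}N\right\}.$$
If unaffected nodes never transmit, or if the scheme is classical, there is an $r'\in[r/2,r]$ with $e(r')\ge r/(512\sqrt N)$.

*Proof:* Put
$$\mu=\min\Big\{\frac18,\frac n{64Nr}\Big\},\qquad\varepsilon=\frac18\sqrt{\frac\mu N},\qquad\mu_1=\mu,\qquad\mu_2=\mu+\varepsilon .$$
Since $\mu\ge1/(64N)$, we have $\varepsilon\le\mu$. Choose a uniformly random set $B$ of $r$ nodes. In experiment $k\in\{1,2\}$, put each node of $B$ into $M$ independently with probability $\mu_k$. The affected set is $A=B\setminus M$, and no node is muted.

We modify each experiment in two steps. First, mute $M$. Given $A$, the set $M$ is a uniform subset of the complement of $A$, of size $r-|A|$, and this complement has at least $n/2$ nodes. By Proposition 3, the distribution of $\hat r$ changes by at most $2N\,E|M|/n\le4Nr\mu/n\le1/16$. Second, make the nodes of $M$ affected. By (P1), this changes nothing.

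Both modified experiments have affected set $B$, and they differ only in the probability of muting. By (P2), the run reads whether a node of $B$ is muted only when that node attempts. In experiment 1 each such attempt is heard with probability at least $7/8$, so there are at most $8N/7$ reads in expectation. Proposition 4, with $\chi=4\varepsilon^2/(3\mu)=1/(48N)$, bounds the distance by $\sqrt{1/84}<1/8$.

The original experiments are thus within $1/4$ in TV. Their mean weights differ by $\Delta=\varepsilon r$. Their variances are at most $2\mu r$, which is at most $\Delta^2/128$ because $r\ge2^{14}N$. Proposition 5 gives an $r'\in[r/2,r]$ with $e(r')\ge\varepsilon r/8$, which implies the first bound.

If unaffected nodes never transmit, the first modification changes nothing. We may then take $\mu=1/8$, which gives the second bound.

Finally, consider a classical scheme, for which we adapt the usual sampling bound. Let $\varepsilon=1/(8\sqrt N)$, and let the $x_i$ be independent with mean $p_1=7r/(8n)$ or $p_2=p_1-\varepsilon r/n$. Fix all the random bits of the scheme. Simulate it by following both versions, $x_i=0$ and $x_i=1$, of every node whose bit has not been read. Read $x_i$ at the first moment at which either version would attempt. This simulation produces $\hat r$.

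Under $p_1$, each read makes a new node heard with probability at least $\min(p_1,1-p_1)=p_1$. There are therefore at most $N/p_1$ reads in expectation. Proposition 4, with $\chi=2(\varepsilon r/n)^2/p_2$, bounds the distance by $\sqrt{1/42}<1/4$. Here $\Delta=\varepsilon r$, and the variances are at most $r\le\Delta^2/128$. Proposition 5 gives $e(r')\ge r/(64\sqrt N)$ for some $r'\in[r/2,r]$. ∎

Theorems 2 and 3 show that, in their common range, entanglement improves the order of the error exactly when $r\gg n/N$.

### C. The exact constant

To obtain the constant $\pi$, we allow the muting probabilities to be complex numbers. Let $h$ be a complex function with $|h|\le1$. For an input $x$ and complex $u,v$, let $u_i=u$ if $x_i=1$ and $u_i=v$ otherwise. Define $G_r(u,v)$ as the average, over inputs $x$ of weight $r$, of
$$\sum_M\ \prod_{i\notin M}(1+u_i)\prod_{i\in M}(-u_i)\ E_{x,M}\,h(\hat r).\tag{4}$$

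**Proposition 6:** For $|u|,|v|<1$, every $N$-scheme satisfies $|G_r(u,v)|\le\lambda^N$, where
$$\lambda=\max\left\{\frac{|1+u|}{1-|u|},\ \frac{|1+v|}{1-|v|}\right\}\ge1 .$$

*Proof:* Fix $x$. The two weights of each node sum to 1. By (P2), Eq. 4 is therefore the value at the empty history of the recursion
$$W(\mathcal H)=E[h(\hat r);\text{ no further attempt}\mid\mathcal H]+\sum_iP(i\text{ is next}\mid\mathcal H)\big[(1+u_i)W(\mathcal H,i\text{ heard})-u_iW(\mathcal H,i\text{ muted})\big].$$
We claim that $|W(\mathcal H)|\le\lambda^{N-m}$ if $m$ nodes are heard in $\mathcal H$. Histories have length at most $n$, so we can use backward induction on the length. If $m=N$, there is no further attempt and $|W|\le1$. If $m<N$, each bracket in the sum has modulus at most
$$|1+u_i|\lambda^{N-m-1}+|u_i|\lambda^{N-m}\le\lambda^{N-m}.$$
Since $|h|\le1\le\lambda^{N-m}$ and the probabilities sum to 1, the claim follows. ∎

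Now fix $0<p<1$, and put $q=1-p$ and $\tau=1/\sqrt{pq}$. Consider a sequence of $N$-schemes with $N\to\infty$ and $d=n/N\to\infty$. Let $r_0=\lfloor pn\rfloor$ and $r(y)=r_0+\lfloor yd\rfloor$. For functions $h=h_N$ with $|h|\le1$, let $g_N(y)=Eh(\hat r)$ under a uniformly random input of weight $r(y)$. For each real $y$, this is defined once $N$ is large.

**Proposition 7:** Along a subsequence, $g_N(y)\to g(y)$ for every real $y$, where $g$ is entire and $|g(s)|\le e^{\tau\operatorname{Im}s}$ for $\operatorname{Im}s\ge0$.

*Proof:* For complex $s,t$, define the polynomials
$$F_{N,y}(s,t)=G_{r(y)}(u,v),\qquad u=\frac{r_0+sd}{r(y)}-1,\qquad v=\frac{n-r_0+td}{n-r(y)}-1 .$$
For fixed $y$, we have $Nu\to(s-y)/p$ and $Nv\to(t+y)/q$, locally uniformly. By Proposition 6, the $F_{N,y}$ are bounded on each compact set for large $N$. By Montel's theorem, we may pass to a subsequence along which $F_{N,0}$ converges locally uniformly to an entire function $F$. Proposition 6 also gives
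$$|F(s,t)|\le\exp\max\left\{\frac{|s|+\operatorname{Re}s}p,\ \frac{|t|+\operatorname{Re}t}q\right\}.\tag{5}$$

We next show that $F_{N,y}$ has the same limit for every $y$. Let $H(k,l)$ be the mean of $h(\hat r)$ when the nodes are split uniformly at random into $k$ affected unmuted nodes, $l$ unaffected unmuted nodes, and $n-k-l$ muted nodes. It is well defined by (P1). Comparing both sides with $H(\min(k,k_0),\min(l,l_0))$ through Proposition 3, we get
$$|H(k,l)-H(k_0,l_0)|\le2N\left(\frac{|k-k_0|}{k_0}+\frac{|l-l_0|}{l_0}\right).\tag{6}$$

Fix real $s,t<-|y|-1$. For large $N$ we have $u,v\in[-1,0]$, so the weights in Eq. 4 are probabilities. Hence $F_{N,y}(s,t)=EH(k,l)$, where $k$ and $l$ are binomial with means $r_0+sd$ and $n-r_0+td$, and with variances $O(d)$. These means do not depend on $y$. Let $k_0,l_0$ be their integer parts. By Eq. 6, both $F_{N,y}(s,t)$ and $F_{N,0}(s,t)$ are within $O(N\sqrt d/n)=O(d^{-1/2})$ of $H(k_0,l_0)$.

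Thus every limit point of the sequence $F_{N,y}$ agrees with $F$ on an open subset of $\mathbb R^2$, and hence on all of $\mathbb C^2$. It follows that $F_{N,y}\to F$ locally uniformly. With $y_N=\lfloor yd\rfloor/d\to y$, we obtain
$$g_N(y)=G_{r(y)}(0,0)=F_{N,y}(y_N,-y_N)\to F(y,-y).$$

Put $g(s)=F(s,-s)$. Then $|g|\le1$ on the real axis, and $g$ is of exponential type by Eq. 5. Let $\kappa\in(0,\pi)$ satisfy $\cos\kappa=p-q$, so that $\sin\kappa=2\sqrt{pq}$. On the ray $\arg s=\kappa$, both terms in the maximum of Eq. 5, taken at $t=-s$, equal $2|s|=\tau\operatorname{Im}s$.

Therefore $g(s)e^{\mathrm i\tau s}$ is bounded by 1 on this ray and on the real axis. The ray splits the upper half-plane into two sectors of opening less than $\pi$. By the Phragmén–Lindelöf theorem [17], a function of exponential type that is bounded by 1 on the sides of such a sector is bounded by 1 inside it. ∎

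The last ingredient is Bohman's inequality [15], whose short proof we include.

**Proposition 8:** If the characteristic function $\psi$ of a random variable $Z$ vanishes outside $[-a,a]$, then $EZ^2\ge\pi^2/a^2$.

*Proof:* Rescale so that $a=1$, and assume $EZ^2<\infty$. Then $\psi$ is twice continuously differentiable, and $Z$ has a bounded density $f$. The periodic function
$$Q(z)=\sum_{k\in\mathbb Z}\big((z+2\pi k)^2-\pi^2\big)f(z+2\pi k)$$
is integrable over a period. Its Fourier coefficients are proportional to $-\psi''(m)-\pi^2\psi(m)$, and these vanish for all integers $m\ne0$. Thus $Q$ equals $(EZ^2-\pi^2)/(2\pi)$ almost everywhere. For $z\in(0,\pi)$ only the term $k=0$ can be negative, and it tends to 0 as $z\to\pi$. The constant is therefore nonnegative. ∎

**Theorem 4:** Fix $0<p<1$. For every sequence of $N$-schemes with $N\to\infty$ and $n/N\to\infty$, and every sequence $w_N\to\infty$,
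$$\liminf\ \frac Nn\max_{|r-pn|\le w_Nn/N}e(r)\ \ge\ \pi\sqrt{p(1-p)} .$$

*Proof:* Suppose that along a subsequence the maximum is at most $Cd$. Fix $\eta>0$, and let $S$ have the density
$$f(s)=\frac{1-\cos\eta s}{\pi\eta s^2}.$$
Use a uniformly random input of weight $r(S)$, truncated to $[0,n]$, and let $Z_N$ be the resulting error divided by $d$. With probability tending to 1, the weight lies in the window of the theorem, and there $E[Z_N^2\mid S]\le C^2$. Along a further subsequence, $Z_N$ therefore converges in distribution to some $Z$ with $EZ^2\le C^2$.

Fix $\xi>\tau+\eta$, and apply Proposition 7 with $h(\hat r)=\exp(-\mathrm i\xi(\hat r-r_0)/d)$. For each real $s$ and large $N$,
$$E[e^{-\mathrm i\xi Z_N}\mid S=s]=e^{\mathrm i\xi\lfloor sd\rfloor/d}g_N(s).$$
By dominated convergence,
$$Ee^{-\mathrm i\xi Z}=\int_{-\infty}^\infty f(s)\,g(s)\,e^{\mathrm i\xi s}\,ds .$$
The integrand is entire. In the upper half-plane its modulus is at most $2e^{(\eta+\tau-\xi)\operatorname{Im}s}/(\pi\eta|s|^2)$. Closing the contour there shows that the integral is 0.

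The characteristic function of $Z$ thus vanishes for $\xi<-(\tau+\eta)$ and, by conjugation, for $\xi>\tau+\eta$. Proposition 8 gives $C\ge\pi/(\tau+\eta)$. Letting $\eta\to0$ completes the proof. ∎

Theorem 4 matches Theorem 2 at every fixed $p\le1/2$. Taking $p=1/2$ and using Theorem 1, we conclude that for $1\ll N\ll n$,
$$\inf_{N\text{-schemes}}\ \max_r\ e(r)=\Big(\frac\pi2+o(1)\Big)\frac nN .$$
To first order, therefore, the minimax error gains nothing from interaction, from long messages, or from no-signalling correlations stronger than quantum ones.

## V. THE EFFECT OF RPRT LOSS

A lost RPRT leaves an uncorrected phase in the gateway's register, so Algorithm 2 is more fragile than NATO!. We now show that every scheme loses the $1/N$ rate in the presence of a fixed rate of unrepaired losses.

Suppose that each node is muted independently with probability $\ell$, and let $e(r)$ include this randomness. For a scheme in which each node transmits at most once, this is the same as losing each RPRT independently.

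**Theorem 5:** Let $0<\ell\le1/2$, $N\ge1/\ell$ and $n\ge2^{13}N/\ell$. Under this loss model, every $N$-scheme satisfies
$$\max_re(r)\ge\frac n{128}\sqrt{\frac\ell N}.$$

*Proof:* Let $\varepsilon=\sqrt{\ell/N}/8$, so that $\varepsilon\le\ell/8$, and let the $x_i$ be independent fair bits. In the first experiment, mute each node with probability $\ell$. In the second, mute affected nodes with probability $\ell+\varepsilon$ and unaffected nodes with probability $\ell-\varepsilon$.

The first experiment has at most $2N$ attempts in expectation. By (P2) and Proposition 4, with $\chi=128\varepsilon^2/(49\ell)$, the two experiments are within $\sqrt{2/49}<1/4$ in TV.

In the second experiment each node is still muted with overall probability $\ell$. An unmuted node is affected with probability $p'=(1-\ell-\varepsilon)/(2(1-\ell))$. By (P1), $\hat r$ has the same distribution as under the stated loss model with independent inputs of mean $p'$. Now $\Delta=n(1/2-p')\ge n\varepsilon/2$, and both weights have variance at most $n/4\le\Delta^2/128$. Apply Proposition 5. ∎

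For large $n$, a worst-case error of $O(n/N)$ thus requires a residual loss probability of $O(1/N)$. Since our RPRTs are classical, acknowledgements and retransmissions can provide this on links that keep working.

## VI. CONCLUSIONS AND FUTURE WORK

We asked whether correlating the timers of NATO! can turn its $1/\sqrt N$ random error into a $1/N$ error. This is impossible classically, and it is impossible if only affected nodes may report. It becomes possible with noiseless entanglement, reliable delivery, and reports from unaffected nodes. For $1\ll N\ll n$, a single round of classical RPRTs then attains the minimax error $(\pi/2+o(1))\,n/N$, which no causal no-signalling scheme can improve.

Several questions remain. When $r/n\to0$, we have determined the order of the error but not its constant. We have not matched Theorem 5 with an algorithm, nor analyzed noise in the stored qubits. It would also be useful to know whether the constant $\pi/2$ can be attained by a gateway that has no quantum memory.
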